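# Relaxed α-monotone equilibrium problems with an unknown defect: oracle complexity of the single and the split problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems for generalized relaxed α-monotone trifunctions on bounded sets, without the usual sign condition α(x,y)+α(y,x) ≥ 0. The trifunction is skew-symmetric and is accessed through a subgradient $g$. Only evaluations of $g$ are counted. In uniformly convex and uniformly smooth Banach spaces we construct an algorithm that is given no information about α. When the moduli are of power type, $g$ is Lipschitz and $\alpha(x,y)=-\|K(x-y)\|^2$ for an unknown operator $K$ of rank $k$, it finds an ε-solution with $\varepsilon^{-k-O(1)}$ evaluations. In Hilbert space, for $k\ge2$, a variant needs $O(\varepsilon^{-(k+1)}\log(1/\varepsilon))$ evaluations, against the classical lower bound $\Omega(\varepsilon^{-(k-1)})$. Consistent Lipschitz split problems in Hilbert space behave differently. With known compact defects their complexity is determined by covering numbers, and it is $\Theta(\varepsilon^{-(k+2)})$ for total rank $k$. With an unknown defect of rank one there is no finite bound.

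## 1. Introduction

Let $E$ be a real Banach space, $E^*$ its dual and $B_E$ its closed unit ball. Put
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\| : x,y\in B_E,\ \|x-y\|\ge t\},\qquad 0<t\le2.$$
Throughout, $E$ is uniformly convex and uniformly smooth. Equivalently, both $\delta_E$ and $\delta_{E^*}$ are positive. The quotient $\delta_E(t)/t$ is nondecreasing, and $\delta_H(t)\ge t^2/8$ in a Hilbert space $H$ (see [17]). We fix a nonempty closed convex set $D\subset B_E$.

**Definition 1.1** [18]. A trifunction $F:D\times D\times D\to\mathbb R$ is *generalized relaxed α-monotone* if
$$F(y,x,y)-F(y,x,x)\ge\alpha(x,y)\qquad(x,y\in D),\tag{1.1}$$
where $\alpha(x,x+t(y-x))/t\to0$ as $t\downarrow0$. We call α the *defect*.

The trifunction equilibrium problem, a form of the problem of Blum and Oettli [4], asks for $x\in D$ such that
$$F(y,x,x)\ge0\qquad\text{for all }y\in D.\tag{1.2}$$
We always assume that $F(y,x,z)=-F(x,y,z)$. Some such condition is needed, since every $F$ independent of $z$ satisfies (1.1) with $\alpha=0$. We also assume that $F$ is accessed through a subgradient $g:D\to E^*$, meaning that $F(y,x,x)\ge\langle g(x),y-x\rangle$ for all $x,y\in D$. The basic example is $F(y,x,z)=\langle g(z),y-x\rangle$. These assumptions give
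$$\langle g(x)-g(y),x-y\rangle\ge-F(y,x,x)-F(x,y,y)\ge\alpha(x,y).\tag{1.3}$$

We measure accuracy by
$$\operatorname{gap}(x)=\max_{y\in D}\langle g(x),x-y\rangle.$$
Thus $\operatorname{gap}(x)\le\varepsilon$ implies $F(y,x,x)\ge-\varepsilon$ for all $y\in D$. In Hilbert space we use the stronger measure $r(x)=\operatorname{dist}(0,g(x)+N_D(x))$, where $N_D$ is the normal cone. It satisfies $\operatorname{gap}(x)\le2r(x)$. The cost of an algorithm is its number of evaluations of $g$, and all other computation is free.

**Remark 1.2.** For continuous $g$, (1.2) is equivalent to $\operatorname{gap}(x)=0$. Indeed, if $x$ solves (1.2) and $y_t=x+t(y-x)$, then $t\langle g(y_t),y-x\rangle\ge F(y_t,x,y_t)\ge\alpha(x,y_t)$. Divide by $t$ and let $t\downarrow0$.

In 2003, Fang and Huang [11] proved existence theorems for defects $\beta(x-y)$, with β weakly lower semicontinuous and homogeneous of degree greater than one. In 2019, Mahato, Noor and Sahu [18] studied (1.2) and proposed a hybrid method for it. In 2022, Abass et al. [1] introduced the split version. There, $x$ must solve (1.2) for $F_1$ on $D_1$, and $Ax$ must solve it for $F_2$ on $D_2$, where $A$ is a bounded linear operator. They proposed a Halpern-type method that does not use $\|A\|$.

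These methods rest on the sign condition $\alpha(x,y)+\alpha(y,x)\ge0$. In our setting, (1.3) shows that this condition makes $g$ monotone. It therefore excludes the nonmonotone problems that Definition 1.1 was meant to admit.

Monotone Lipschitz problems in Hilbert space cost $\varepsilon^{-1}$ evaluations, up to logarithms [8]. Efficient methods are also known under Minty-type conditions [2, 10] and for gradually expansive mappings [9]. For general Lipschitz mappings there is the following bound of Chen and Deng, which sharpens [14]. See [6] for randomized algorithms.

**Theorem 1.3** [5]. *For each $k\ge2$ there are $L,c>0$ with the following property. For small ε, a deterministic algorithm that finds $x$ with $\|x-Tx\|\le\varepsilon$ for every $L$-Lipschitz self-mapping $T$ of $[0,1]^k$ needs $c\,\varepsilon^{-(k-1)}$ evaluations in the worst case.*

Diakonikolas [9] asks what lies between the nonexpansive case and this one. The defects $\alpha(x,y)=-\|K(x-y)\|^2$, with $K$ of rank $k$, form a natural scale between the two. If $K$ is known, one can search a grid of values of $Kx$, as is done for games of fixed rank [16]. But α is a hypothesis on the problem and need not be part of its data. In infinite dimensions there is no finite grid of candidates for $K$.

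Motivated by [1] and [9], we show that a single equilibrium problem can be solved without knowing the defect (Theorems 3.3 and 3.4). We know of no earlier dimension-free polynomial bound for an unknown defect, even of rank one. We also determine the cost of the split problem, for which knowledge of the defect is indispensable (Theorem 3.5). For 1-Lipschitz subgradients in Hilbert space, and defect operators of norm at most one and fixed total rank $k\ge2$, the results are as follows.

| | Defect known | Defect unknown |
|---|---|---|
| Single problem | $\Omega(\varepsilon^{-(k-1)})$, by Theorem 1.3 | $O(\varepsilon^{-(k+1)}\log(1/\varepsilon))$ |
| Consistent split problem | $\Theta(\varepsilon^{-(k+2)})$ | no finite bound |

Our method never identifies $K$. It keeps countably many guesses for the values of $K$ along the iterates, and each guess bets on the next value of $g$. The iterate is chosen so that total wealth is conserved. Unless a solution is found, one guess becomes richer than this allows.

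The conservation device is defensive forecasting [21]; related uses of fixed points appear in [12, 15]. Indexing guesses by their correction times comes from [3].

## 2. Preliminaries

We collect four forms of standard arguments. The letter $C$ denotes absolute constants, $P_D$ is the metric projection, and $t_+=\max\{t,0\}$. The first lemma is the estimate behind the shrinking projection method [19].

**Lemma 2.1.** *Let $X$ be uniformly convex, and let $Z_0\supset\dots\supset Z_n$ be nonempty closed convex subsets of $B_X$ with least-norm points $z_0,\dots,z_n$. If $\|z_{j+1}-z_j\|\ge\gamma>0$ for all $j<n$, then $n\le1/\delta_X(\gamma)$.*

*Proof.* Put $r_j=\|z_j\|$, so that $r_j\le r_{j+1}\le1$. Since $(z_j+z_{j+1})/2\in Z_j$,
$$r_j\le r_{j+1}\bigl(1-\delta_X(\gamma/r_{j+1})\bigr)\le r_{j+1}-\delta_X(\gamma).$$
Sum over $j$. ∎

**Lemma 2.2** (cf. [7]). *Let finitely many pairs $(v_i,u_i)\in D\times E^*$ satisfy $\langle u_i-u_j,v_i-v_j\rangle\ge-2\eta$ for all $i,j$. Then some $z\in D$ satisfies $\langle u_i,v_i-z\rangle\ge-\eta$ for all $i$.*

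*Proof.* The matrix $a_{ij}=\langle u_i,v_i-v_j\rangle$ satisfies $a_{ij}+a_{ji}\ge-2\eta$. Hence $\sum\lambda_ia_{ij}\lambda_j\ge-\eta$ for every probability vector λ. The minimax theorem gives a probability vector μ with $\sum_ja_{ij}\mu_j\ge-\eta$ for all $i$. Take $z=\sum\mu_jv_j$. ∎

**Lemma 2.3** (cf. [13]). *In a Hilbert space, let $x_t\in D$, $\|u_t\|\le1$ and $\chi_t\in[0,1]$. Put*
$$h_t(z)=\langle u_t,x_t-z\rangle-\tfrac14\|u_t\|^2\|x_t-z\|^2,\qquad b_t=1+\sum_{s\le t}\chi_s\|u_s\|^2.$$
*Let $z_1\in D$ and*
$$z_{t+1}=P_D\bigl(z_t+2b_t^{-1}\chi_t\nabla h_t(z_t)\bigr).\tag{2.1}$$
*Then $\sum_{t\le n}\chi_t(h_t(z)-h_t(z_t))\le1+4\log(n+1)$ for every $z\in D$.*

*Proof.* Put $d_t=\|z_t-z\|$ and $\xi_t=\chi_t\nabla h_t(z_t)$. Then $\|\xi_t\|\le2\chi_t\|u_t\|$, so $\|\xi_t\|^2\le4(b_t-b_{t-1})$. Since $P_D$ is nonexpansive,
$$\langle\xi_t,z-z_t\rangle\le\tfrac14b_t(d_t^2-d_{t+1}^2)+\|\xi_t\|^2/b_t.$$
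Therefore
$$\begin{aligned}\chi_t(h_t(z)-h_t(z_t))&=\langle\xi_t,z-z_t\rangle-\tfrac14(b_t-b_{t-1})d_t^2\\&\le\tfrac14(b_{t-1}d_t^2-b_td_{t+1}^2)+4\log(b_t/b_{t-1}).\end{aligned}$$
Sum over $t$, using $b_0=1$, $d_1\le2$ and $b_n\le n+1$. ∎

**Lemma 2.4** (cf. [20]). *Let $Z$ be a nonempty closed convex subset of a Hilbert space $H$, and let $G:Z\to H$ be $\frac14$-Lipschitz. For $x\in Z$ put*
$$x'=P_Z(x-Gx),\qquad v=x-x'-Gx+Gx',\qquad d=\|x-x'\|.$$
*Then $v\in Gx'+N_Z(x')$, $\ \frac34d\le\|v\|\le\frac54d$ and $\langle v,x-x'\rangle\ge\frac34d^2$.*

*Proof.* We have $x-Gx-x'\in N_Z(x')$ and $\|v-(x-x')\|\le d/4$. ∎

## 3. Main results

**Algorithm 3.1.** In round $t=1,2,\dots$ the algorithm chooses $x_t\in D$. A *test* then either stops the algorithm or produces $u_t\in B_{E^*}$. The test and an *update rule* will be specified in Theorems 3.3 and 3.4.

A *guide* is a triple $\omega=(k,m,S)$. Here $k,m$ are positive integers, and $S$ is a finite set of triples $(t,i,\sigma)\in\mathbb N\times\{1,\dots,k\}\times\{-1,1\}$ with at most one σ for each $(t,i)$. Round $t$ is *marked* for ω if it occurs in $S$. There are countably many guides, and each keeps its own copy of the following data.

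1. Sets $V_1,\dots,V_k$, initially equal to $B_{E^*}$. Let $\ell_{i,t}$ be the least-norm point of $V_i$ at the start of round $t$. At the end of that round, for each $(t,i,\sigma)\in S$, replace $V_i$ by
$$\{\ell\in V_i:\sigma\langle\ell-\ell_{i,t},x_t\rangle\ge1/m\}$$
if this set is nonempty.
2. Points $z_{c,t}\in D$, one for each $c$ in the grid $\Lambda=(m^{-1}\mathbb Z\cap[-1,1])^k$. They start at the least-norm point of $D$ and change by the update rule at the end of each round.

The functions $\chi_c(w)=\prod_i(1-m|w_i-c_i|)_+$, $c\in\Lambda$, sum to one on $[-1,1]^k$. Define $\varphi_t^\omega:D\to D$ by
$$\varphi^\omega_t(x)=\sum_{c\in\Lambda}\chi_c\bigl(\langle\ell_{1,t},x\rangle,\dots,\langle\ell_{k,t},x\rangle\bigr)\,z_{c,t}.$$
In an unmarked round, let $\chi_{c,t}$ be the coefficient of $z_{c,t}$ in $\varphi_t^\omega(x_t)$. In a marked round, put $\chi_{c,t}=0$. We call $c$ *active* in round $t$ if $\chi_{c,t}>0$.

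The iterates and the wealths $W_t^\omega$ are generated by
$$\begin{cases}W_1^\omega=(9k^2m^2)^{-1}\prod_{(t,i,\sigma)\in S}(4kt^2)^{-1},\\[2pt] x_t\in D\text{ is any solution of }\sum_\omega W_t^\omega\,(x_t-\varphi_t^\omega(x_t))=0,\\[2pt] W_{t+1}^\omega=W_t^\omega\bigl(1+\tfrac14\langle u_t,x_t-\varphi_t^\omega(x_t)\rangle\bigr).\end{cases}\tag{3.1}$$
Choosing $x_t$ requires no new evaluation of $g$.

**Lemma 3.2.** *The iterates are well defined. Suppose that $n\ge1$ rounds are completed without stopping. Then for any $\ell_1,\dots,\ell_k\in B_{E^*}$ and $m\ge1$ there is a guide $(k,m,S)$ such that:*

*(a) $|S|\le k/\delta_{E^*}(1/m)$;*

*(b) if $c$ is active in a round $t\le n$, then $|\langle\ell_i,x_t\rangle-c_i|\le2/m$ for all $i$;*

*(c) $\displaystyle\sum_{t\le n}\sum_c\chi_{c,t}\log\bigl(1+\tfrac14\langle u_t,x_t-z_{c,t}\rangle\bigr)\le3(1+|S|)\log(3kmn)$.*

*Proof.* For fixed $k$, the sum over $S$ of the products in (3.1) is at most $\prod_t(1+(4kt^2)^{-1})^{2k}\le e^{\pi^2/12}$. Hence
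$$\sum_\omega W_1^\omega\le\tfrac19(\pi^2/6)^2e^{\pi^2/12}<1.$$
Every update factor lies in $[\frac12,\frac32]$, so the wealths stay positive and summable.

The mapping $\sum_\omega W_t^\omega\varphi_t^\omega/\sum_\omega W_t^\omega$ sends $D$ into $D$. It is a uniform limit of continuous mappings with bounded finite-dimensional ranges. It is therefore continuous with relatively compact range, and Schauder's theorem supplies $x_t$. The last two lines of (3.1) give $\sum_\omega W_{t+1}^\omega=\sum_\omega W_t^\omega$. Consequently
$$W_{n+1}^\omega\le1\qquad\text{for every }\omega.\tag{3.2}$$

With $x_1,\dots,x_n$ now fixed, construct $S$ recursively in $t\le n$. Include $(t,i,\sigma)$ exactly when $\sigma\langle\ell_i-\ell_{i,t},x_t\rangle>1/m$. This is possible because $\ell_{i,t}$ depends only on earlier iterates and earlier entries of $S$.

For this guide, $\ell_i$ always stays in $V_i$. Each replacement of $V_i$ moves its least-norm point by at least $1/m$, so Lemma 2.1 gives (a). In an unmarked round $|\langle\ell_i-\ell_{i,t},x_t\rangle|\le1/m$, which gives (b).

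By (3.2), the logarithms of the $n$ update factors have sum at most
$$\log(1/W_1^\omega)\le2(1+|S|)\log(3kmn).$$
Each marked round contributes at least $-\log2$. Concavity of the logarithm in the unmarked rounds now gives (c). ∎

**Theorem 3.3.** *Let $\|g\|\le1$ on $D$ and $0<\varepsilon<1$. For $0<s<1$ put $\gamma=s\varepsilon/8$, and let $\mathcal A_s$ be Algorithm 3.1 with the following rules.*

- *Test. If $\operatorname{gap}(x_t)\le\varepsilon$, stop and return $x_t$. Otherwise choose $y_t\in D$ attaining the gap, and put $v_t=x_t+s(y_t-x_t)$ and $u_t=g(v_t)$.*
- *Update. The point $z_{c,t}$ is the least-norm point of a set $Z_c$, initially $D$. If $c$ is active and $\langle u_t,x_t-z_{c,t}\rangle<\gamma$, replace $Z_c$ by $\{z\in Z_c:\langle u_t,x_t-z\rangle\ge2\gamma\}$, provided this set is nonempty.*

*Interleave these algorithms. At stage $\nu=1,2,\dots$, perform one round of $\mathcal A_{2^{-j}}$ for each $j\ge1$ such that $j^2$ divides ν, until one of them stops.*

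*Suppose there are $\rho\in(0,1)$, $k\ge1$ and a closed subspace $M$ of codimension at most $k$ such that, for $x,y\in D$:*

*(i) $\|g(x)-g(y)\|\le\varepsilon/4$ whenever $\|x-y\|\le\rho$;*

*(ii) $\alpha(x,y)\ge-\varepsilon\rho/32$ whenever $\operatorname{dist}(x-y,M)\le\rho$.*

*Then the procedure, which uses none of $\alpha,\rho,k,M$, returns a point of gap at most ε after at most $Ca\log^3a$ evaluations, where*
$$m=\lceil8k/\rho\rceil,\qquad R=\frac{(2m+1)^k}{\delta_E(\varepsilon\rho/128)}+\frac{k}{\delta_{E^*}(1/m)},\qquad a=\frac R{\varepsilon\rho}.$$

*Proof.* Choose $s=2^{-j}$ with $\rho/16<s\le\rho/8$, and suppose that $\mathcal A_s$ completes $n$ rounds without stopping. Since $\|v_t-x_t\|\le\rho/4$, condition (i) gives $\langle u_t,x_t-y_t\rangle\ge\varepsilon/2$. Thus
$$\langle u_t,x_t-v_t\rangle\ge s\varepsilon/2=4\gamma.\tag{3.3}$$

An Auerbach basis of $E/M$ provides $\ell_1,\dots,\ell_k\in B_{E^*}$ with $\operatorname{dist}(x,M)\le\sum_i|\langle\ell_i,x\rangle|$ for all $x$. We add zero functionals if the codimension is less than $k$. Take the guide supplied by Lemma 3.2.

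Suppose $c$ is active in rounds $t$ and $t'$. By Lemma 3.2(b), $\operatorname{dist}(x_t-x_{t'},M)\le4k/m\le\rho/2$, and hence $\operatorname{dist}(v_t-v_{t'},M)\le\rho$. By (1.3) and (ii),
$$\langle u_t-u_{t'},v_t-v_{t'}\rangle\ge-\varepsilon\rho/32\ge-4\gamma.$$
Lemma 2.2 and (3.3) give a point $z_c^*\in D$ such that
$$\langle u_t,x_t-z_c^*\rangle\ge2\gamma\quad\text{whenever }c\text{ is active in a round }t\le n.$$
So $z_c^*$ stays in $Z_c$, and no replacement is skipped.

Each replacement moves the least-norm point of $Z_c$ by at least $\gamma>\varepsilon\rho/128$. By Lemmas 2.1 and 3.2(a), the number of replacements over all $c$, plus the number of marked rounds, is at most $R$.

Now consider the sum in Lemma 3.2(c). In each unmarked round the coefficients sum to one. An active pair $(c,t)$ without a replacement has logarithm at least $\log(1+\gamma/4)\ge\gamma/8$. Every logarithm is at least $-\log2$. Therefore
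$$(n-R)\gamma/8-R\log2\le3(1+R)\log(3kmn).$$
Since $km\le R$ and $a\ge3$, we obtain $n\le Ca\log(an)$, and so $n\le Ca\log a$.

The first $n+1$ rounds of $\mathcal A_s$ occur by stage $j^2(n+1)$. Up to that stage there are at most $2j^2(n+1)$ rounds in all, each with at most two evaluations. Finally, $j\le C\log a$. ∎

**Theorem 3.4.** *Let $E$ be a Hilbert space, let $g$ be 1-Lipschitz and let $0<\varepsilon<1$. Put $\eta=\varepsilon/32$ and $Gx=\frac18(g(x)+\frac\varepsilon2x)$. Run Algorithm 3.1 with the following rules.*

- *Test. Form $x_t'$ and $v_t$ from $x_t$ as in Lemma 2.4, with $Z=D$. If $\|v_t\|\le2\eta$, stop and return $x_t'$. Otherwise put $u_t=\eta v_t/\|v_t\|^2$.*
- *Update. For each $c$, apply (2.1) with the weights $\chi_{c,t}$.*

*Suppose that, for some $k\ge1$ and some orthogonal projection $P$ of rank at most $k$,*
$$\alpha(x,y)\ge-\|P(x-y)\|^2-\tfrac\varepsilon4\|x-y\|^2\qquad(x,y\in D).\tag{3.4}$$
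*Then the algorithm, which uses neither $P$ nor $k$, returns a point $x$ with $r(x)\le\varepsilon$ after at most $Ca\log a$ evaluations, where*
$$m=\lceil64\sqrt k/\varepsilon\rceil,\qquad a=\bigl((2m+1)^k+8km^2\bigr)/\varepsilon.$$
*For fixed $k$ this is $O(\varepsilon^{-\max\{k+1,3\}}\log(1/\varepsilon))$.*

*Proof.* At a stop, the vector $8v_t-\frac\varepsilon2x_t'$ lies in $g(x_t')+N_D(x_t')$ and has norm at most ε. It remains to bound the number $n$ of rounds completed without stopping.

The mapping $G$ is $\frac14$-Lipschitz, and
$$\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2-\tfrac18\|P(x-y)\|^2.\tag{3.5}$$
Let $\ell_1,\dots,\ell_k$ be an orthonormal basis of the range of $P$, padded with zeros. Take the guide from Lemma 3.2, for which $|S|\le8km^2$.

For $c\in\Lambda$ put $w_c=\sum c_i\ell_i$. The mapping $z\mapsto Gz+\frac14(Pz-w_c)$ is Lipschitz and strongly monotone. Its variational inequality on $D$ therefore has a solution $z_c^*$, that is,
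$$\tfrac14(w_c-Pz_c^*)\in Gz_c^*+N_D(z_c^*).\tag{3.6}$$

Let $c$ be active in round $t$, and put
$$d=\|x_t-x_t'\|,\qquad\xi=w_c-Pz_c^*,\qquad\zeta=Px_t'-w_c.$$
Then $d\ge\frac45\|v_t\|>\eta$. Lemma 3.2(b) gives $\|\zeta\|\le d+2\sqrt k/m\le2d$. By (3.5), (3.6) and the monotonicity of $N_D$,
$$\begin{aligned}\langle v_t,x_t'-z_c^*\rangle&\ge\eta\|x_t'-z_c^*\|^2-\tfrac18\|\xi+\zeta\|^2+\tfrac14\langle\xi,\xi+\zeta\rangle\\&=\eta\|x_t'-z_c^*\|^2+\tfrac18(\|\xi\|^2-\|\zeta\|^2)\\&\ge\tfrac\eta2\|x_t-z_c^*\|^2-\eta d^2-\tfrac12d^2.\end{aligned}$$
Add $\langle v_t,x_t-x_t'\rangle\ge\frac34d^2$. Since $(\frac14-\eta)d^2\ge\frac7{32}\cdot\frac{16}{25}\|v_t\|^2\ge\frac18\|v_t\|^2$, we get
$$\langle v_t,x_t-z_c^*\rangle\ge\tfrac18\|v_t\|^2+\tfrac\eta2\|x_t-z_c^*\|^2.$$
Multiplying by $\eta/\|v_t\|^2$ shows that $h_t(z_c^*)\ge\eta/8$, with $h_t$ as in Lemma 2.3.

For $|y|\le\frac12$ we have $\log(1+y)\ge y-y^2$. Hence $\log(1+\frac14\langle u_t,x_t-z\rangle)\ge\frac14h_t(z)$ for all $z\in D$. Apply Lemma 2.3 to each $c$, and then Lemma 3.2(c). This gives
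$$(n-|S|)\frac\eta8-(2m+1)^k\bigl(1+4\log(n+1)\bigr)\le12(1+|S|)\log(3kmn).$$
Thus $n\le Ca\log(an)$, and so $n\le Ca\log a$. Each round uses two evaluations. ∎

Condition (3.4) holds for $\alpha(x,y)=-\|K(x-y)\|^2$ whenever $K$ is compact and $\|K\|\le1$. One takes for $P$ the projection onto the eigenvectors of $K^*K$ with eigenvalue above $\varepsilon/4$.

We turn to the split problem. For $i=1,2$, let $D_i$ be a nonempty closed convex subset of the unit ball of a Hilbert space $H_i$. Let $F_i$ have a 1-Lipschitz subgradient $g_i$, residual $r_i$ and defect $-\|K_i(x-y)\|^2$, where $K_i$ is compact and $\|K_i\|\le1$. Let $A:H_1\to H_2$ be linear with $\|A\|\le1$.

We assume that the split problem has a solution. An *ε-solution* is a pair $(x,y)\in D_1\times D_2$ with
$$r_1(x)\le\varepsilon,\qquad r_2(y)\le\varepsilon,\qquad\|Ax-y\|\le\varepsilon.$$
Algorithms are given $D_1$, $D_2$ and $A$. Let $\mathcal N(\delta)$ be the least number of closed δ-balls that cover $\{(K_1x,K_2Ax):\|x\|\le1\}$.

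**Theorem 3.5.** *Let $0<\varepsilon\le1/100$.*

*(i) Given $K_1$ and $K_2$, a deterministic algorithm finds an ε-solution with at most $C\varepsilon^{-2}\mathcal N(\varepsilon/20)$ evaluations.*

*(ii) Let $H_1$ be infinite-dimensional, fix any $K_1$ as above, and let $H_2=\mathbb R$ and $K_2=0$. Suppose that a randomized algorithm, given $K_1$, uses at most $Q$ evaluations and finds an ε-solution of every such problem with probability at least $2/3$. Then*
$$Q+1\ge\frac{\mathcal N(400\varepsilon)}{20000\,\varepsilon^2}.$$

*(iii) If in (ii) the algorithm knows only that $K_1$ is some orthogonal projection of rank one, then no finite $Q$ suffices.*

*In particular, for known defects of total rank $k$ the worst-case cost is $\Theta(\varepsilon^{-(k+2)})$.*

*Proof.* (i) Put $Z=D_1\times D_2$, $G=\frac18(g_1,g_2)$ and $K=K_1\oplus K_2$. For each centre $w$ of an optimal $\varepsilon/20$-cover, let
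$$Z_w=\{X=(x,Ax)\in Z:\|KX-w\|\le\varepsilon/20\}.$$
Treat the nonempty sets $Z_w$ in turn, starting anywhere in $Z_w$. From the current point $X$, form $X'$, $v$ and $d$ by Lemma 2.4 on $Z$.

If $\|v\|\le\varepsilon/8$, return $X'=(x',y')$. Both residuals are then at most ε, and $\|Ax'-y'\|\le\sqrt2\,d\le\varepsilon$. Otherwise $d\ge\varepsilon/10$, and we replace $X$ by $P_{Z_w}(X-v/8)$.

Some $Z_w$ contains an exact solution $X^*$. For this $w$, in any step that does not stop, $\|K(X'-X^*)\|\le d+\varepsilon/10\le2d$. Hence
$$\langle v,X-X^*\rangle\ge\tfrac34d^2-\tfrac18\|K(X'-X^*)\|^2\ge\tfrac14d^2\ge\tfrac18\|v\|^2.$$
Each such step lowers $\|X-X^*\|^2$ by at least $\|v\|^2/64\ge2^{-12}\varepsilon^2$. The initial value is at most 8. It therefore suffices to allow $\lceil2^{15}\varepsilon^{-2}\rceil+1$ steps for each $w$.

For (ii) and (iii) we take $D_1=B_{H_1}$, $D_2=[-1,1]$, $g_2(y)=y$ and $Ax=\langle x,e_0\rangle$ for a unit vector $e_0$. The trifunctions are $F_i(y,x,z)=\langle g_i(z),y-x\rangle$. Since $r_2(y)=|y|$, every ε-solution satisfies
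$$|Ax|\le2\varepsilon,\qquad\|g_1(x)+\theta x\|\le\varepsilon\quad\text{for some }0\le\theta\le\|g_1(x)\|+\varepsilon.\tag{3.7}$$

(ii) We hide the solution at the end of one of many random chains, in the manner of [22]. A sorting step prevents a query from advancing more than one chain.

*Step 1: the construction.* Write $K=K_1$, and put
$$h=50\varepsilon,\qquad n=\lfloor1/(4h^2)\rfloor,\qquad\tau=h/(2n).$$
Choose a maximal family $p_1,\dots,p_J\in\frac12B_{H_1}$ with $\|K(p_j-p_{j'})\|>4h$ for $j\ne j'$. By maximality, $J\ge\mathcal N(8h)$. Define
$$\lambda_j(x)=\min\{h,(2h-\|K(x-p_j)\|)_+\}.$$
At any point, at most one $\lambda_j$ is positive.

Since $K$ is compact, there is an infinite-dimensional subspace orthogonal to all $p_j$ on which $\|Kx\|\le h\|x\|$. In it, fix an orthonormal system consisting of $e_0$ and $Jn$ blocks of $b$ vectors each. The blocks are indexed by $j\le J$ and $i\le n$, and $b$ will be large. Let Π be the orthogonal projection onto the span of this system.

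Choose $e_{j,i}$ uniformly from block $(j,i)$ and $j^*$ uniformly from $\{1,\dots,J\}$, all independently. Put $y_{j,i}(x)=(\langle x,e_{j,i}\rangle-\tau)_+$. Let $\mu_{j,1}(x)\ge\dots\ge\mu_{j,n+1}(x)$ be the decreasing rearrangement of
$$\lambda_j(x),\ y_{j,1}(x),\dots,y_{j,n}(x).$$
Define
$$U(x)=\sum_{j\le J}\sum_{i\le n}\mu_{j,i}(x)e_{j,i}-\mu_{j^*,n+1}(x)e_0,\qquad g_1(x)=\tfrac13\bigl(\Pi x-U(x)-\tfrac h2e_0\bigr).$$

*Step 2: the problem is admissible.* By the rearrangement inequality, sorting is nonexpansive in the Euclidean norm. So, with $\Delta=x-x'$,
$$\|U(x)-U(x')\|^2\le\|\Pi\Delta\|^2+2\|K\Delta\|^2.$$
Thus $g_1$ has Lipschitz constant at most $(1+\sqrt3)/3<1$. Since $U$ takes values in the range of Π,
$$3\langle g_1(x)-g_1(x'),\Delta\rangle\ge\tfrac12\bigl(\|\Pi\Delta\|^2-\|U(x)-U(x')\|^2\bigr)\ge-\|K\Delta\|^2.$$

Let $x^*=p_{j^*}+\sum_{i\le n}(h-(i-1)\tau)e_{j^*,i}$. The sum has norm at most $h\sqrt n\le\frac12$, so $x^*\in D_1$ and $\lambda_{j^*}(x^*)=h$. It follows that $\mu_{j^*,i}(x^*)=h-(i-1)\tau$ for $i\le n+1$, while all other $\mu_{j,i}(x^*)$ vanish. Hence $g_1(x^*)=0$ and $Ax^*=0$, so $x^*$ solves the split problem.

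In particular $\|g_1\|\le2$ on $D_1$, so $\theta\le3$ in (3.7). Taking the $e_0$-component there shows that every ε-solution has
$$\mu_{j^*,n+1}(x)\ge h/2-3\varepsilon-10|Ax|\ge2\varepsilon>0.\tag{3.8}$$

*Step 3: counting queries.* Regard the output $x$ as one further query to $g_1$. At each query, let $\nu_j$ count the earlier queries with $\lambda_j>0$. Consider a reference run whose answers are computed with $y_{j,i}$ replaced by zero for $i>\nu_j$, and with $\mu_{j^*,n+1}$ replaced by zero.

In that run, list $j$ has at most $\nu_j$ nonzero entries, or $\nu_j+1$ if $\lambda_j>0$ at the current query. So the answer involves only those $e_{j,i}$ with $i$ at most the updated $\nu_j$. It does not involve $j^*$. Given the past, the remaining $e_{j,i}$ are therefore still uniform in their blocks.

A point of $D_1$ has inner product greater than τ with at most $\tau^{-2}$ vectors of the system. Hence, outside an event of probability at most $(Q+1)/(b\tau^2)$, all the suppressed $y_{j,i}$ really are zero. In that case the true value of $\mu_{j^*,n+1}$ can be positive at a query only if $\lambda_{j^*}>0$ at $n+1$ or more queries.

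At most $(Q+1)/(n+1)$ indices $j$ have this property, and $j^*$ is independent of the reference run. If $j^*$ is not among them, the true run equals the reference run and fails by (3.8). The average probability of success is thus at most
$$\frac{Q+1}{(n+1)J}+\frac{Q+1}{b\tau^2}.$$
Choose $b$ so that the second term is at most $1/6$. Then $Q+1\ge(n+1)J/2\ge\mathcal N(8h)/(8h^2)$, as claimed.

(iii) Let $e_0,e_1,\dots$ be orthonormal, and choose $j$ uniformly from $\{1,\dots,b\}$. Put
$$\psi(t)=\min\{\tfrac14,(\tfrac12-t)_+\},\qquad g_1(x)=\tfrac12\bigl(Ax-\psi(\langle x,e_j\rangle)\bigr)e_0.$$
This mapping is 1-Lipschitz and satisfies (1.3) with defect $-\langle x-y,e_j\rangle^2$. The point $e_j$ solves the split problem.

For an ε-solution, (3.7) gives $\theta\le1$ and then $\psi(\langle x,e_j\rangle)\le8\varepsilon<\frac14$. So $\langle x,e_j\rangle>\frac14$. Compare the true run with the run in which ψ is replaced by the constant $\frac14$. The two agree until a point with $\langle x,e_j\rangle>\frac14$ occurs. Each point of $D_1$ has this property for at most 16 indices. The average probability of success is at most $16(Q+1)/b$, and $b$ is arbitrary. ∎

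**Remark 3.6.**

1. For $k\ge2$, the exponent in Theorem 3.4 is within 2 of optimal. Scale the cube of Theorem 1.3 into $\frac12B_{\mathbb R^k}$, and extend $T$ to $D=B_{\mathbb R^k}$ by first projecting onto the cube. Then $g=(I-T)/(L+2)$ is 1-Lipschitz and (3.4) holds with $P=I$. Testing the gap at $y=Tx-(x-Tx)/(2\|x-Tx\|)$ gives $\|x-Tx\|\le(2L+4)\operatorname{gap}(x)$. We do not know the exact exponent for an unknown defect.
2. The theorems bound evaluations only. Solving the fixed point equation in (3.1) may be very expensive. We claim neither a bound on running time nor norm convergence of the iterates.

We end this section with two consequences.

**Corollary 3.7.** *Let $\|g\|\le1$ on $D$, and run the procedure of Theorem 3.3.*

*(a) Suppose that $g$ is uniformly continuous, α is weakly lower semicontinuous on $D\times D$, and $\alpha(x,y)\ge-o(\|x-y\|)$ uniformly as $\|x-y\|\to0$. Then the cost is bounded in terms of $E$, α, ε and the modulus of continuity of $g$ alone.*

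*(b) Suppose that $\delta_E(t)\ge ct^p$ and $\delta_{E^*}(t)\ge ct^q$ with $c>0$ and $p,q\ge2$. Let $g$ be Lipschitz, and let $\alpha(x,y)\ge-\|K(x-y)\|^\kappa$, where $1<\kappa\le2$ and $K$ is a bounded linear operator of rank $k\ge1$. Then the cost is polynomial in $1/\varepsilon$. For $\kappa=2$ it is $O(\varepsilon^{-(k+2p+q+2)})$.*

*Proof.* (a) Choose ρ so that (i) holds and $\alpha(x,y)\ge-\varepsilon\|x-y\|/64$ for $\|x-y\|\le\rho$. The set $\{\alpha\le-\varepsilon\rho/32\}$ is weakly compact, and each of its points has $\|x-y\|>\rho$. It is therefore covered by finitely many sets $\{\langle\ell_i,x-y\rangle>\rho\}$ with $\|\ell_i\|=1$. Then $M=\bigcap_i\ker\ell_i$ satisfies (ii).

(b) Take $M=\ker K$ and $\rho=c'\varepsilon^{1/(\kappa-1)}$, with $c'$ small in terms of κ, $\|K\|$ and the Lipschitz constant. Then $R=O(\rho^{-k}(\varepsilon\rho)^{-p}+\rho^{-q})$. ∎

**Corollary 3.8.** *Let $H$ be a Hilbert space and let $T:H\to D$ be $L$-Lipschitz. Suppose that $T$ is nonexpansive on every translate of an unknown closed subspace $M$ of codimension $k\ge2$. Given $L$, one can find $x\in D$ with $\|x-Tx\|\le\varepsilon$ using $O(\varepsilon^{-2(k+1)}\log(1/\varepsilon))$ evaluations. The constant depends only on $k$ and $L$.*

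*Proof.* Let $P$ project onto $M^\perp$, and write $\Delta=x-y$. Passing through the point $y+P\Delta$ gives $\|Tx-Ty\|\le\|\Delta\|+L\|P\Delta\|$. Hence
$$\langle(I-T)x-(I-T)y,\Delta\rangle\ge-L\|P\Delta\|\|\Delta\|\ge-\frac{L^2}\varepsilon\|P\Delta\|^2-\frac\varepsilon4\|\Delta\|^2.$$
Put $\theta=\varepsilon/(1+L)^2$, and apply Theorem 3.4 to $g=\theta(I-T)$ with accuracy $\theta\varepsilon$. Since $Tx\in D$, pairing $g(x)+N_D(x)$ with $x-Tx$ gives $\theta\|x-Tx\|\le r(x)$. ∎

## 4. Numerical Example

The following example, worked by hand, shows how the resolvent method can fail once the sign condition is dropped.

**Example 4.1.** Let $D$ be the unit ball of $\ell_2$. Let $P$ project onto a plane, which we identify with $\mathbb C$. Put
$$g(x)=\tfrac12(-1+\mathrm i)Px+\tfrac12(x-Px),\qquad F(y,x,z)=\langle g(z),y-x\rangle.$$
Then $g$ is 1-Lipschitz, and (1.1) holds with $\alpha(x,y)=-\frac12\|P(x-y)\|^2$. The equation $g(x)+\theta x=0$ with $\theta\ge0$ forces $x=0$, so 0 is the only solution.

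The resolvent $T=(I+g+N_D)^{-1}$ satisfies $PTx=Px/(\frac12(1+\mathrm i)+\theta)$ for some $\theta\ge0$, and $\theta=0$ near the origin. Halpern's iteration with anchor 0 and weights $1/(2n+1)$ reads
$$x_{n+1}=\frac{2n}{2n+1}\,Tx_n.$$
For $x_1$ in the plane with norm $0.01$, it gives:

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| norm of $x_n$ | 0.01000 | 0.00943 | 0.01067 | 0.01293 | 0.01625 |

The iterates never vanish. Near the origin their norms are multiplied by $2\sqrt2\,n/(2n+1)$, which exceeds one for $n\ge2$. So they do not converge to the solution.

Theorem 3.4 reaches residual ε with $O(\varepsilon^{-3}\log(1/\varepsilon))$ evaluations, without being told the plane. The same bound holds for every $g=\frac12(g_0+\Psi\circ P)$, where $g_0$ is monotone and 1-Lipschitz and Ψ is any 1-Lipschitz self-mapping of the plane.
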